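# The Tolerance of Power-Imbalance Allocation Control to Errors in the Droop and Inertia Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Power-Imbalance Allocation Control* (PIAC) weights the measured frequencies of a power system by the inertia and droop coefficients of its buses. With exact weights it is locally stable at every gain. We determine asymptotically the largest relative error in the weights for which single-area PIAC keeps this property on every lossless network with at most $n$ buses of equal droop. The answer depends on a lower bound $\zeta$ for the local damping ratios of the machines. If there are no machines, or if $\zeta\ge\sqrt{3/2}$, the tolerance is $(1+o(1))\,\pi/\sqrt{2\ln n}$. The same law, with an explicit constant, holds for every $\zeta>1/\sqrt2$. For $\zeta<1/\sqrt2$ the tolerance falls to $n^{-\alpha+o(1)}$, with an explicit $\alpha\in(0,1/2)$. The sufficient conditions extend to unequal droops. If $\zeta\ge1$ and the errors stay below a fixed fraction of the tolerance, the linearized step response of the total control input tends uniformly to the ideal exponential as $n\to\infty$.

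## 1 Introduction

Secondary frequency control returns a power system to its nominal frequency after a change of load. An integral controller can do this, but it overshoots when it is made fast. Xi, Dubbeldam, Lin and van Schuppen [1] avoid this conflict with PIAC. A coordinator weights each measured frequency by the inertia $M_i$ and the droop coefficient $D_i$ of its bus. The line flows then cancel from the loop, and the total control input obeys a first-order equation whose rate is the control gain.

The cancellation requires the true $M_i$ and $D_i$. For loads and for inverters owned by third parties, the coordinator has only estimates. The need for a robustness analysis is noted in [2, Remark 3.7], without a result. We ask a quantitative question that appears to be new. *Is there a fixed accuracy, say one percent, that preserves stability at all gains on all networks? If not, how does the required accuracy depend on the size of the grid?*

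We work with the lossless single-area model of [1] and study local stability. No fixed accuracy suffices. For a well-damped grid with equal droops, however, the worst-case tolerance decreases only like $(\ln n)^{-1/2}$, and we find the exact constant. For example, errors of 23% cannot destabilize an inertia-free grid of up to a million buses of equal droop, at any gain. When the machines may have local damping ratio below $1/\sqrt2$, the tolerance becomes a power of $n$, and we find the exact exponent. When all machines are at least critically damped, we also bound the overshoot of the linearized loop.

Section 2 gives the model, and Section 3 formulates the problem and reviews earlier work. The results are stated in Section 4. Section 5 proves the guarantees, and Section 6 constructs networks which show that the stability guarantees are sharp. Section 7 concludes.

## 2 The model

The buses $\mathcal V$ of a connected lossless network are machines $\mathcal V_M$, frequency dependent devices $\mathcal V_F$ and passive loads $\mathcal V_P$. We call the buses in $\mathcal V_M\cup\mathcal V_F$ *active* and suppose that there are at least two. As in [1],

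$$
\begin{aligned}
\dot\theta_i=\omega_i,\quad M_i\dot\omega_i+D_i\omega_i&=P_i+u_i-\sum_{j\in\mathcal V}B_{ij}\sin(\theta_i-\theta_j),&& i\notin\mathcal V_P,\\
0&=P_i-\sum_{j\in\mathcal V}B_{ij}\sin(\theta_i-\theta_j),&& i\in\mathcal V_P .
\end{aligned}\tag{1}
$$

Here $D_i>0$, $M_i>0$ on $\mathcal V_M$, and $M_i=0$ on $\mathcal V_F$. The input $u_i$ vanishes outside a nonempty set $\mathcal V_K$ of active buses, where it has cost $J_i(u_i)$. Unmarked sums run over the active buses. Put $D_s=\sum D_i$ and $P_s=\sum_{\mathcal V}P_i$.

With weights $\hat M_i$ and $\hat D_i$, the PIAC law is

$$
\dot\eta=\sum\hat D_i\omega_i,\qquad u_s=-k\Big(\eta+\sum\hat M_i\omega_i\Big),\qquad k>0 .\tag{2}
$$

The total $u_s$ is dispatched over $\mathcal V_K$ at equal marginal costs. If $\hat M_i=M_i$ and $\hat D_i=D_i$, then $\dot u_s=-k(u_s+P_s)$ [1, Theorem 1].

**Assumption 1.** The costs are $C^2$ with $J_i''>0$. The economic dispatch of $-P_s$ exists, and it has a power flow $\theta^*$ with $|\theta_i^*-\theta_j^*|<\pi/2$ on every line.

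**Assumption 2.** $\hat D_i=(1+\delta_i)D_i$ and $\hat M_i=(1+\delta_i')M_i$, where the errors are constant and $|\delta_i|,|\delta_i'|\le\varepsilon<1$.

The errors do not change the equilibrium angles or inputs. We call the loop *stable* if this equilibrium is locally exponentially stable, modulo a common rotation of the angles.

Linearize (1) and eliminate the passive buses by Kron reduction [3]. In deviation variables,

$$
M\ddot\theta+D\dot\theta+L\theta=a\,u_s .\tag{3}
$$

The matrices $M$ and $D$ are diagonal, and $L$ is the Laplacian of a connected graph on the active buses, with weights $w_{ij}\ge0$. The participation factors $a_i$ are proportional to $1/J_i''(u_i^*)$ on $\mathcal V_K$, vanish elsewhere, and sum to one.

## 3 Secondary frequency control with inexact weights

### 3.1 Problem formulation

**Definition 1.** The system is *$\sigma$-damped* if $2M_iL_{ii}\le\sigma D_i^2$ at every active bus. Its *effective size* is $N=D_s\sum a_i^2/D_i$.

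The condition says that each machine, with the other active buses held fixed, has damping ratio $D_i/(2\sqrt{M_iL_{ii}})\ge\zeta:=1/\sqrt{2\sigma}$. A grid without machines is $0$-damped. We have $1\le N\le D_s/\min D_i$, so $N\le n$ for $n$ active buses of equal droop.

**Definition 2.** The *tolerance* $\varepsilon^*(n,\sigma)$ is the supremum of the $\varepsilon\in[0,1)$ with the following property. Every $\sigma$-damped system that satisfies Assumptions 1–2 and has at most $n$ active buses, all with the same $D_i$, is stable for every $k>0$.

**Problem 1.** Determine $\varepsilon^*(n,\sigma)$ for large $n$.

**Problem 2.** Determine whether the absence of overshoot survives errors below the tolerance.

### 3.2 A brief review of related work

*PIAC.* The stability theorems of [1,2] and the $\mathcal H_2$ formulas of [4] use exact weights.

*Other frequency controllers.* Gather-and-broadcast control [5] is proved stable under a condition that ties the measurement weights to the costs. Automatic generation control is stable for all positive biases when it is sufficiently slow [6]. The scale-free tests of [7] concern local controllers. These results do not cover (2) at arbitrary gain.

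*The damping condition.* The inequality $2M_iL_{ii}\le D_i^2$ is the Gershgorin certificate of Gholami and Sun [8] for lossy swing equations, and Lemma 2 below uses the same diagonal dominance. Geometric amplification along a chain, which drives our example for $\sigma>1$, is familiar as string instability [9].

*Markov semigroups.* When $M=0$, the matrix $-D^{-1}L$ generates a reversible Markov chain. Liskevich and Perelmuter [10] proved that such a semigroup is an analytic contraction on $L^p$ in the sector of half-angle $\arccos|1-2/p|$. Taking $p-1=1/(2\ln N)$ yields the order of Theorem 1(a) for $M=0$, with a constant that is worse by the factor $\pi\sqrt e/2$. Our test functions adapt their method. The idea that entropy limits the behaviour of a relaxing Markov chain comes from work such as [11,12]. Lemma 3 is a variant of Kato's inequality [13], and Section 6 uses pseudomodes [14].

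The contributions here are the sharp constant and exponent, the treatment of heterogeneous inertia, the matching unstable networks and the transient bound.

## 4 The tolerance of PIAC

### 4.1 Well-damped systems

For $0\le\sigma<1$ define

$$
\kappa(\sigma)=\inf_{0<x<1}\,(1-\sigma x^2)\,\frac{\operatorname{artanh}x}{x}\ \ge\ 1-\sigma .\tag{4}
$$

The function in (4) equals $1+\sum_{m\ge1}\big(\tfrac1{2m+1}-\tfrac{\sigma}{2m-1}\big)x^{2m}$. Hence $\kappa(\sigma)=1$ exactly when $\sigma\le1/3$. Also $\kappa(\sigma)\to0$ as $\sigma\to1$.

**Theorem 1.** *Let $0\le\sigma<1$.*

*(a) There is a constant $C_\sigma\ge1$, depending only on $\sigma$, such that a $\sigma$-damped system satisfying Assumptions 1–2 is stable for every $k>0$ whenever $\varepsilon\,\Gamma_\sigma(N)<1$, where*

$$
\Gamma_\sigma(N)=\frac1\pi\sqrt{\frac{2\ln(1+N)}{\kappa(\sigma)}}+C_\sigma .
$$

*One may take $C_0=2.53$.*

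*(b) As $n\to\infty$,*

$$
\varepsilon^*(n,\sigma)=(1+o(1))\;\pi\sqrt{\frac{\kappa(\sigma)}{2\ln n}} .
$$

*The same holds if the inertias are known exactly.*

The example in the introduction follows from $\Gamma_0(10^6)<4.21$.

### 4.2 Lightly damped systems

For $0<\beta<1$ define

$$
\sigma_\beta=\min_{t>0}\frac{\cosh t\,\big(\cosh t+\sqrt{\cosh^2t-\cosh^2\beta t}\,\big)}{\sinh^2\beta t}.\tag{5}
$$

By Lemma A.2, $\beta\mapsto\sigma_\beta$ is a decreasing bijection from $(0,1)$ onto $(1,\infty)$. For $\sigma>1$ put $\alpha(\sigma)=(1-\beta)/2$, where $\sigma_\beta=\sigma$. Thus $\alpha$ increases from $0$ to $1/2$.

**Theorem 2.** *Let $\sigma>1$.*

*(a) For each $\alpha'>\alpha(\sigma)$ there is $c=c(\sigma,\alpha')>0$ such that a $\sigma$-damped system satisfying Assumptions 1–2 is stable for every $k>0$ whenever $\varepsilon<cN^{-\alpha'}$.*

*(b) $\varepsilon^*(n,\sigma)=O(n^{-\alpha(\sigma)})$. Consequently $\varepsilon^*(n,\sigma)=n^{-\alpha(\sigma)+o(1)}$.*

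**Remark 1.** Replacing $(M,L,k)$ by $(M/c,\,cL,\,ck)$ only rescales time, and it preserves $\sigma$. The tolerance is therefore the same if Definition 2 fixes any one gain. A smaller gain may help on a given network, but it does not improve the guarantee over the whole class.

### 4.3 Transient performance

**Theorem 3.** *Let $\sigma\le1/2$ and $0<\varrho<1$. Consider a $\sigma$-damped system satisfying Assumptions 1–2. Put $\Gamma=\Gamma_\sigma(D_s/\min D_i)$ and suppose that $\varepsilon\Gamma\le\varrho$. If the linearized loop starts at rest and the injection at any one bus steps by $\Delta P$, then for every $k>0$*

$$
\sup_{t>0}\big|u_s(t)+\Delta P\,(1-e^{-kt})\big|\le C\,\varepsilon\,\Gamma^{2/3}|\Delta P|\le C\,\Gamma^{-1/3}|\Delta P| ,
$$

*where $C$ depends only on $\sigma$ and $\varrho$.*

For equal droops and $\sigma\le1/2$ the transition is thus abrupt. At $\varepsilon=0.99\,\varepsilon^*(n,\sigma)$, every network of $n$ active buses follows the ideal response up to $O((\ln n)^{-1/6})|\Delta P|$, at every gain. At $\varepsilon=1.01\,\varepsilon^*(n,\sigma)$ and large $n$, some network with at most $n$ buses is unstable.

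## 5 Stability analysis

We first reduce stability to the size of one transfer function. Define

$$
Q(s)=s^2M+sD+L,\qquad G(s)=sQ(s)^{-1},\qquad e(s)=(\delta^TD+s\,\delta'^TM)\,G(s)\,a .
$$

Since $\mathbf 1^TL=0$, we have $\mathbf 1^T(sM+D)G=\mathbf 1^T$. Hence

$$
\mathbf 1^T(s\hat M+\hat D)\,G(s)\,a=1+e(s).\tag{6}
$$

**Lemma 1.** *The rational function $e$ is proper and has no pole in $\operatorname{Re}s\ge0$.*

*(a) If $\sup_{\Omega>0}|e(\mathrm i\Omega)|<1$, the loop is stable for every $k>0$.*

*(b) Suppose that the values of $e(\mathrm i)$, over all errors allowed by Assumption 2, cover a disc about $0$ of radius greater than one. Then for some such errors and some $k>0$ the loop has an eigenvalue with positive real part.*

*Proof:* For $\operatorname{Re}s\ge0$ and $s\ne0$ we have $\operatorname{Re}\,v^*(sM+D+L/s)v\ge v^*Dv$. So $Q(s)$ is invertible, and $h=G(s)a$ satisfies

$$
\sum D_i|h_i|^2\le\sum a_i|h_i| .\tag{7}
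$$

Thus $h$ is bounded, and $sMh=a-Dh-Lh/s$ is bounded at infinity. This proves the first statement.

The quantity $\eta-\mathbf 1^T\hat D\theta$ is conserved, and exactly one rotation of the angles makes it zero. The eigenvalues modulo rotation are therefore the points where $Q(s)+ka\mathbf 1^T(s\hat M+\hat D)$ is singular.

Zero is not such a point. Indeed, multiplying $(L+ka\mathbf 1^T\hat D)v=0$ by $\mathbf 1^T$ gives $\mathbf 1^T\hat Dv=0$. Then $Lv=0$, and so $v=0$. By (6), any other $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue exactly when

$$
s/k+1+e(s)=0 .\tag{8}
$$

(a) The maximum principle gives $|e|<1$ on the closed right half-plane, so (8) has no root there.

(b) Choose errors with $\operatorname{Re}e(\mathrm i)<-1$ and $\operatorname{Im}e(\mathrm i)<0$. The equation $xs+y\,e(s)=-1$ is a real linear system for $(x,y)\in\mathbb R^2$. At $s=\mathrm i$ it is nonsingular, and its solution has $x>0$ and $0<y<1$. These properties persist when $s$ moves slightly to the right. Take $k=1/x$ and multiply the errors by $y$. $\square$

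In Lemmas 2–5 the system is $\sigma$-damped and $a$ is any probability vector. Fix $\Omega>0$ and put

$$
h=G(\mathrm i\Omega)a,\qquad\rho_i=|h_i|,\qquad S=\sum D_i\rho_i,\qquad R=\Omega\sum M_i\rho_i .
$$

Replacing $(M,D,L,\Omega)$ by $(\Omega M/D_s,\,D/D_s,\,L/(\Omega D_s),\,1)$ preserves $\sigma$, $N$, $S$, $R$ and the products $D_ih_i$. In the proofs we may therefore take $\Omega=D_s=1$. Then

$$
(\mathrm iD_i-M_i)h_i+(Lh)_i=L_{ii}q_ih_i-\sum_jw_{ij}h_j=\mathrm ia_i ,\tag{9}
$$

where

$$
q_i=1-m_i+\mathrm i\mu_i,\qquad\mu_i=D_i/L_{ii},\qquad m_i=M_i/L_{ii}\le\sigma\mu_i^2/2 .
$$

We write $\sum_{\mathcal E}$ for a sum over the unordered edges $\{i,j\}$.

**Lemma 2.** *We have*

$$
\sum a_i\rho_i\le N,\qquad\sum L_{ii}(|q_i|-1)\rho_i\le1,\qquad R\le1+\sqrt{2\sigma}\,S .
$$

*If $\sigma<1$, then*

$$
|q_i|-1\ge\tfrac{1-\sigma}{3}\max\{m_i,\ \min(\mu_i,\mu_i^2)\}.\tag{10}
$$

*In that case also $R\le3/(1-\sigma)$, $L\rho\le a$ componentwise, and $\|L\rho\|_1\le2$.*

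*Proof:* By Cauchy–Schwarz and (7), $(\sum a_i\rho_i)^2\le N\sum D_i\rho_i^2\le N\sum a_i\rho_i$. This is the first bound. The triangle inequality in (9) gives

$$
L_{ii}(|q_i|-1)\rho_i+(L\rho)_i\le a_i ,\tag{11}
$$

and summation gives the second. The third follows from

$$
m_i=|1-m_i|-1+2\min(m_i,1)\le|q_i|-1+2\sqrt{m_i}\le|q_i|-1+\sqrt{2\sigma}\,\mu_i .
$$

Let $\sigma<1$ and $d=|q_i-1|$. Then $|q_i|^2-1=\mu_i^2-2m_i+m_i^2\ge(1-\sigma)d^2$, so

$$
|q_i|-1\ge(1-\sigma)\frac{d^2}{2+d}\ge\frac{1-\sigma}{3}\min(d,d^2).
$$

Since $\mu_i\le d$, $m_i\le d$ and $m_i\le\mu_i^2$, this proves (10). The remaining claims follow from (10), (11) and $\mathbf 1^TL\rho=0$. $\square$

The errors are real, so they cannot align the phases of all the $h_i$. The next lemma shows that this costs a factor $2/\pi$ in every direction.

**Lemma 3.** *For every real $\varphi$,*

$$
\Big|\sum D_i\,|\operatorname{Re}(e^{-\mathrm i\varphi}h_i)|-\frac2\pi S\Big|\le\frac54(1+R).
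$$

*Proof:* Let $\Phi$ be the $\pi$-periodic function equal to $\sin t-2t/\pi$ on $[-\pi/2,\pi/2]$. It is $C^1$ and piecewise $C^2$, with

$$
\Phi'=|\cos t|-2/\pi,\qquad|\Phi|\le1/4,\qquad|\Phi+\Phi''|\le1 .
$$

For either sign, $f=1\pm\Phi$ satisfies $f+f''\ge0$. Hence $W(re^{\mathrm it})=rf(t-\varphi)$ is convex on $\mathbb C=\mathbb R^2$.

Let $g_i$ be a subgradient of $W$ at $h_i$. In the real inner product,

$$
|g_i|\le\tfrac54,\qquad\langle g_i,h_i\rangle=W(h_i)\le\tfrac54\rho_i,\qquad\langle g_i,\mathrm ih_i\rangle=\pm\rho_i\Phi'(\arg h_i-\varphi).
$$

Convexity gives $\sum\langle g_i,(Lh)_i\rangle=\sum_{\mathcal E}w_{ij}\langle g_i-g_j,h_i-h_j\rangle\ge0$. Pairing (9) with $g_i$ and summing therefore yields

$$
\pm\sum D_i\rho_i\Phi'(\arg h_i-\varphi)\le\tfrac54(1+R).\qquad\square
$$

It remains to estimate $S$. Both damping regimes use one identity, which comes from a complex diagonal scaling of (9).

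Choose a positive function $H$, a function $\psi\ge0$ with $\psi(0)=0$, and angles $\xi_i\in[0,\pi/2)$ with $\tan\xi_i\ge\sigma\mu_i$. The last condition gives

$$
\operatorname{Re}(e^{-\mathrm i\xi_i}q_i)=(1-m_i)\cos\xi_i+\mu_i\sin\xi_i\ge\cos\xi_i+\tfrac12\mu_i\sin\xi_i .\tag{12}
$$

Put $\nu_i=\sqrt{H(\xi_i)}\,e^{\mathrm i\xi_i/2}$ and write $\nu_ih_i=r_ie^{\mathrm i\phi_i}$, where $\phi_i=\arg h_i+\xi_i/2$. The argument of zero is chosen arbitrarily. Put $\psi_i=\psi(r_i)$, and on each edge put

$$
\phi=\phi_i-\phi_j,\quad\bar\xi=\tfrac12(\xi_i+\xi_j),\quad X=r_i\psi_i+r_j\psi_j,\quad Y=r_i\psi_j+r_j\psi_i,\quad Z=r_i\psi_j-r_j\psi_i .
$$

Multiply (9) by $\psi_ie^{-\mathrm i\phi_i}/\nu_i$, sum over $i$, and take real parts. This gives

$$
\sum L_{ii}\Big(\operatorname{Re}\frac{q_i}{\nu_i^2}-1\Big)r_i\psi_i+\sum_{\mathcal E}w_{ij}I_{ij}\le\sum\frac{a_i\psi_i}{|\nu_i|},\tag{13}
$$

where

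$$
I_{ij}=X-\frac{\operatorname{Re}\big[e^{-\mathrm i\bar\xi}(Y\cos\phi+\mathrm iZ\sin\phi)\big]}{\sqrt{H(\xi_i)H(\xi_j)}} .
$$

Edges with $r_i=r_j=0$ contribute nothing and are ignored below.

**Lemma 4.** *Let $\sigma<1$ and $\Lambda=\sqrt{\ln(1+N)/(2\kappa(\sigma))}$. Then $S\le\Lambda+O(1)$, with a constant depending only on $\sigma$. If $\sigma=0$, then $S\le\Lambda+2$.*

*Proof:* Since $\kappa$ is constant on $[0,1/3]$, we may assume $\sigma\ge1/3$ for the first claim. Choose

$$
\tan\xi_i=\sigma\mu_i,\qquad H(\xi)=\cos\xi+\frac{\sin\xi\tan\xi}{2\sigma},\qquad\psi(r)=\sqrt{\ln(1+r)},
$$

and put $\chi_i=\rho_i/(1+\rho_i)$. By Lemma A.1, $H\ge1$ and $\ln H$ is convex.

By (12), the first sum in (13) is nonnegative. The function $\psi$ is increasing and concave with $\psi(0)=0$, and $|\nu_i|\ge1$. So the right side of (13) is at most $\sum a_i\psi(\rho_i)\le\psi(N)$. Hence

$$
\sum_{\mathcal E}w_{ij}I_{ij}\le\sqrt{\ln(1+N)} .\tag{14}
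$$

*First, we bound each $I_{ij}$ from below.* Write $(\nu_i\nu_j)^{-1}=A-\mathrm iA'$, so that $0<A\le1$. Log-convexity gives

$$
A+\frac{A'^2}{2\sigma A}=\frac{H(\bar\xi)}{\sqrt{H(\xi_i)H(\xi_j)}}\le1 .
$$

Completing the square in $A'$, we obtain

$$
I_{ij}=A(X-Y\cos\phi)+(1-A)X-A'Z\sin\phi\ \ge\ A\Big(X-Y\cos\phi-\frac{\sigma Z^2\sin^2\phi}{2X}\Big).
$$

Suppose that $r_i\ge r_j$, and put

$$
x=\frac{r_i-r_j}{r_i+r_j},\qquad y=\frac{\psi_i-\psi_j}{\psi_i+\psi_j},\qquad U=\tfrac12(r_i+r_j)(\psi_i+\psi_j).
$$

Then $0\le y\le x$, because $\psi$ increases and $\psi(r)/r$ decreases. Moreover $X=U(1+xy)$, $Y=U(1-xy)$ and $Z=U(x-y)$. Using $Z^2/X\le Ux^2$ and $\sin^2\phi\le2(1-\cos\phi)$, we get

$$
\begin{aligned}
I_{ij}/A&\ge U\big[(1-\sigma x^2)(1-\cos\phi)+xy(1+\cos\phi)\big]\\
&\ge2U\sqrt{(1-\sigma x^2)xy}\;|\sin\phi|\\
&=\sqrt{(1-\sigma x^2)(r_i^2-r_j^2)(\psi_i^2-\psi_j^2)}\;|\sin\phi| .
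\end{aligned}
$$

For $0<x<1$ we have $r_i^2-r_j^2=(r_i-r_j)^2/x$ and

$$
\psi_i^2-\psi_j^2=\int_{r_j}^{r_i}\frac{r}{1+r}\,\frac{dr}{r}\ge2\chi_j\operatorname{artanh}x .
$$

By (4), and because $\sqrt{\chi_j}\ge\chi_i\chi_j$,

$$
I_{ij}\ge\sqrt{2\kappa}\;A\,\chi_i\chi_j\,|r_i-r_j|\,|\sin\phi| .\tag{15}
$$

For $x=0$ or $x=1$ the right side vanishes, so (15) holds in these cases too.

*Second, we collect the error terms.* We claim that

$$
\sum D_i\rho_i\xi_i^2=O(1),\qquad\sum_{\mathcal E}w_{ij}(\rho_i+\rho_j)\big(\xi_i^2+\xi_j^2+|g_i-g_j|^2\big)=O(1),\tag{16}
$$

where now $g_i=\chi_ie^{-\mathrm i\phi_i}$.

Since $\xi_i\le\min(\mu_i,\pi/2)$, inequality (10) shows that $\xi_i^2$ and $\mu_i\xi_i^2$ are $O(|q_i|-1)$. Lemma 2 then gives the first claim, and also

$$
\sum_{\mathcal E}w_{ij}(\rho_i+\rho_j)(\xi_i^2+\xi_j^2)=\sum\xi_i^2\big(2L_{ii}\rho_i-(L\rho)_i\big)=O(1).
$$

Put $\vartheta_i=\arg h_i$. Multiplying (9) by $e^{-\mathrm i\vartheta_i}$ and summing real parts gives

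$$
\tfrac12\sum_{\mathcal E}w_{ij}(\rho_i+\rho_j)\,|e^{\mathrm i\vartheta_i}-e^{\mathrm i\vartheta_j}|^2\le1+R=O(1).
$$

Since $(\rho_i+\rho_j)|\chi_i-\chi_j|\le|\rho_i-\rho_j|$, we also have

$$
\sum_{\mathcal E}w_{ij}(\rho_i+\rho_j)(\chi_i-\chi_j)^2\le\chi^TL\rho\le1 .
$$

These three bounds prove (16), because $|g_i-g_j|\le|\chi_i-\chi_j|+|e^{\mathrm i\vartheta_i}-e^{\mathrm i\vartheta_j}|+\bar\xi$.

Next, $1-A=O(\xi_i^2+\xi_j^2)$. Also $1\le H(\xi_i)\le|q_i|$, so $0\le r_i-\rho_i\le(|q_i|-1)\rho_i$ and $\sum L_{ii}(r_i-\rho_i)\le1$. Thus (14)–(16) give

$$
\Xi:=\sum_{\mathcal E}w_{ij}\,\chi_i\chi_j\,|\rho_i-\rho_j|\,|\sin\phi|\le\Lambda+O(1).\tag{17}
$$

*Finally, we compare $S$ with $\Xi$.* Multiply (9) by $g_i$, sum, and take imaginary parts. The right side is at most one. The bus terms give

$$
\sum\rho_i\chi_i\Big(D_i\cos\frac{\xi_i}2+M_i\sin\frac{\xi_i}2\Big)\ge S-1-\frac18\sum D_i\rho_i\xi_i^2 .
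$$

The edge terms give $\sum_{\mathcal E}w_{ij}\operatorname{Im}[(h_i-h_j)(g_i-g_j)]$. We have $|h_i-\rho_ie^{\mathrm i\phi_i}|\le\rho_i\xi_i/2$. By (16), replacing each $h_i$ by $\rho_ie^{\mathrm i\phi_i}$ therefore changes this sum by $O(1)$. After the replacement it equals

$$
-\sum_{\mathcal E}w_{ij}(\rho_i\chi_j-\rho_j\chi_i)\sin\phi=-\sum_{\mathcal E}w_{ij}\chi_i\chi_j(\rho_i-\rho_j)\sin\phi\ \ge\ -\Xi .
$$

Hence $S\le\Xi+O(1)$, and (17) proves the first claim.

If $\sigma=0$, take $\xi_i=0$ and $H=1$. Then $A=1$, $A'=0$ and $r_i=\rho_i$, and none of the errors in (16) arises. The same argument gives $\Xi\le\Lambda$ and $S-1\le\Xi+1$. $\square$

**Lemma 5.** *If $0<\beta<1$ and $\sigma<\sigma_\beta$, then $S\le CN^{(1-\beta)/2}$, with $C$ depending only on $\sigma$ and $\beta$.*

*Proof:* Take $H=H_\beta$ and $\xi_*=\arccos\beta$ from Lemma A.2. Choose

$$
\xi_i=\max\{\xi_*,\arctan(\sigma\mu_i)\},\qquad\psi(r)=r^{p-1},\qquad p=\frac2{1+\beta}.
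$$

If $r_ir_j>0$, put $t=\frac p2\ln(r_i/r_j)$. Then

$$
\frac{Y\cos\phi+\mathrm iZ\sin\phi}{X}=\frac{\cosh(\beta t+\mathrm i\phi)}{\cosh t}.
$$

By the definition of $H_\beta$ and its log-convexity, $I_{ij}\ge X\big(1-H(\bar\xi)/\sqrt{H(\xi_i)H(\xi_j)}\big)\ge0$. If $r_ir_j=0$, then $I_{ij}=X\ge0$.

For both possible values of $\xi_i$, Lemma A.2 gives $H(\xi_i)\le\cos\xi_i+\frac{\sigma}{2\sigma_\beta}\mu_i\sin\xi_i$. Together with (12) and $H\le1$, this yields

$$
\operatorname{Re}\frac{q_i}{\nu_i^2}-1\ge\frac12\Big(1-\frac{\sigma}{\sigma_\beta}\Big)\mu_i\sin\xi_* .
$$

The $|\nu_i|$ lie between positive constants. Hence (13), Jensen's inequality and Lemma 2 give

$$
S^p\le\sum D_i\rho_i^p\le C\sum a_i\rho_i^{p-1}\le CN^{p-1}.
$$

Finally, $1-1/p=(1-\beta)/2$. $\square$

*Proof of Theorem 1(a):* Apply Lemma 3 with $\varphi=\arg\sum\delta_iD_ih_i$. For every $\Omega>0$,

$$
|e(\mathrm i\Omega)|\le\varepsilon\Big(\frac2\pi S+\frac54(1+R)+R\Big)\le\varepsilon\,\Gamma_\sigma(N),\tag{18}
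$$

by Lemmas 2 and 4 and a suitable choice of $C_\sigma$. For $\sigma=0$ we have $R=0$, and the constant is $4/\pi+5/4<2.53$. Lemma 1(a) applies. $\square$

*Proof of Theorem 2(a):* Choose $\beta\in(0,1)$ with $\alpha(\sigma)<(1-\beta)/2\le\alpha'$. Then $\sigma<\sigma_\beta$. Lemmas 2 and 5 give $|e(\mathrm i\Omega)|\le\varepsilon(S+R)\le C\varepsilon N^{\alpha'}$, and Lemma 1(a) applies. $\square$

*Proof of Theorem 3:* The step adds $\Delta P\,\bar a$ to the right side of (3), where $\bar a$ is a probability vector. This holds for a passive bus too, since Kron reduction redistributes injections by a column-stochastic matrix [3]. Define $\bar e$ like $e$, with $\bar a$ in place of $a$, and put $T=k/(s+k)$. By (2) and (6), the Laplace transform of $u_s$ is

$$
-\frac{\Delta P}{s}\,(T+F),\qquad F=T\,\frac{\bar e-Te}{1+Te}.
$$

The term $T$ gives the ideal response. We must bound the inverse transform $f$ of $F/s$.

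*First, we bound $F$ and $F'$.* Every probability vector has effective size at most $D_s/\min D_i$. So (18) gives $|e|,|\bar e|\le\varepsilon\Gamma\le\varrho$ on the imaginary axis. Lemmas 2 and 4, applied to the unit vectors, give $\|DG\|_{1\to1}\le C\Gamma$ and $\|sMG\|_{1\to1}\le C$ there. The identity

$$
sG'=G-G(2sM+D)G
$$

then gives $|se'|,|s\bar e'|\le C\varepsilon\Gamma^2$. By the maximum principle, the bounds on $e$, $\bar e$ and their derivatives extend to $\operatorname{Re}s\ge0$. There $|T|\le1$ and $|sT'|\le1$, so

$$
|F|\le C(|e|+|\bar e|)\le C\varepsilon\Gamma,\qquad|sF'|\le C\varepsilon\Gamma^2 .\tag{19}
$$

*Second, we bound the inverse transform of $e/s$.* Let $z(t)$ be the impulse response with transform $Q^{-1}a$, and put $y=M\dot z+\frac12Dz$. At a machine,

$$
M_i\dot z_i=y_i-\tfrac12D_iz_i,\qquad\dot y_i=-\frac{D_i}{2M_i}y_i+\Big(\frac{D_i^2}{4M_i}-L_{ii}\Big)z_i+\sum_jw_{ij}z_j .
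$$

At the other buses, $D_i\dot z_i=-(Lz)_i$. Since $\sigma\le1/2$, all off-diagonal coefficients of this system are nonnegative, and so are its initial values. Hence $y,z\ge0$.

Also $\mathbf 1^T(y+\frac12Dz)=1$. The inverse transform of $e/s$ is $\delta^TDz+\delta'^TM\dot z$, which is therefore bounded by $3\varepsilon$. The same holds for $\bar e/s$.

*Finally, we invert along $s=1/t+\mathrm i\Omega$.* Split the integral

$$
f(t)=\frac1{2\pi}\int_{\mathbb R}e^{st}\,\frac{F(s)}s\,d\Omega
$$

at $|\Omega|=K/t$. By the previous step, Plancherel's theorem and (19), $\int|F/s|^2d\Omega\le C\varepsilon^2t$. Cauchy–Schwarz then bounds the inner part by $C\varepsilon\sqrt K$. One integration by parts and (19) bound the outer part by

$$
\frac Ct\Big(\frac{\varepsilon\Gamma t}{K}+\int_{K/t}^\infty\frac{\varepsilon\Gamma^2}{\Omega^2}\,d\Omega\Big)\le\frac{C\varepsilon\Gamma^2}{K}.
$$

The choice $K=\Gamma^{4/3}$ gives $|f(t)|\le C\varepsilon\Gamma^{2/3}$. $\square$

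## 6 Worst-case networks

Both constructions have layers $j=0,\dots,\ell$. Layer $j$ contains $n_j=\lceil b^j\rceil$ buses, where $b>1$, each with droop coefficient $1$ and inertia $M_j$. Every bus of layer $j$ is joined to every bus of layer $j+1$ by a line of susceptance $c_j/(n_jn_{j+1})$. Put $c_{-1}=c_\ell=0$.

All injections are zero, and there is one controller, with cost $u^2/2$. Assumption 1 then holds with $\theta^*=0$, and $L_{ii}=(c_{j-1}+c_j)/n_j$ in layer $j$. We take the largest $\ell$ that gives at most $n$ buses, so $\ell=\ln n/\ln b+O(1)$.

Let $v$ be a vector with value $v_j$ on layer $j$. Then $\|Q(\mathrm i)v\|_1=\sum_j|E_j|$, where

$$
E_j=n_j(\mathrm i-M_j)v_j+c_j(v_j-v_{j+1})-c_{j-1}(v_{j-1}-v_j).
$$

The norm $\|Q(\mathrm i)^{-1}\|_{1\to1}$ is attained at a unit vector. Placing the controller at that bus gives, at $\Omega=1$,

$$
S\ge\frac{\sum_jn_j|v_j|}{\sum_j|E_j|}.\tag{20}
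$$

### 6.1 Well-damped networks

*Proof of Theorem 1(b):* Part (a) and $N\le n$ give the lower bound on $\varepsilon^*$. For the upper bound, fix $x\in(0,1)$ and put

$$
b=\frac{1+x}{1-x},\qquad\gamma=\frac{1-\sigma x^2}{x},\qquad\tau_j=\frac1{\sqrt{\gamma(\ell-j)}}\quad(-1\le j<\ell).
$$

Choose

$$
c_j=\frac{(1+x)\,b^j}{2x\tau_j},\qquad M_j=\frac{\sigma x\tau_{j-1}}2,\qquad v_j=b^{-j}e^{-\mathrm i(\tau_0+\dots+\tau_{j-1})}.
$$

Since $\tau_j$ increases with $j$, we have $L_{ii}\le1/(x\tau_{j-1})$ in layer $j$. The system is therefore $\sigma$-damped. Constants below may depend on $x$ and $\sigma$.

Let $0<j<\ell$. After division by the unit complex number $b^jv_j$, the two line terms of $E_j$ equal

$$
\frac{(1+x)-(1-x)e^{-\mathrm i\tau_j}}{2x\tau_j}-\frac{(1+x)e^{\mathrm i\tau_{j-1}}-(1-x)}{2x\tau_{j-1}}
=\frac1{\tau_j}-\frac1{\tau_{j-1}}-\mathrm i+\frac{\tau_j}{2x}+O(\tau_j^2).
$$

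Here we used $\tau_j-\tau_{j-1}=O(\tau_j^3)$. Moreover $1/\tau_j-1/\tau_{j-1}=-\gamma\tau_j/2+O(\tau_j^3)$. The bus term, divided in the same way, is $\mathrm i-\sigma x\tau_j/2+O(\tau_j^3+b^{-j})$.

The terms of order $1$ cancel, and those of order $\tau_j$ cancel because $\gamma=1/x-\sigma x$. Thus $E_j=O(\tau_j^2+b^{-j})$. At the two ends, $|E_0|=\sqrt{\gamma\ell}+O(1)$ and $E_\ell=O(1)$. Since $\ln b=2\operatorname{artanh}x$, (20) gives

$$
S\ge\frac{\ell}{\sqrt{\gamma\ell}+O(\ln\ell)}=(1-o(1))\sqrt{\frac{\ln n}{2\gamma\operatorname{artanh}x}} .
$$

Take $\delta'=0$. The values of $e(\mathrm i)$ form a compact convex set with support function $\varepsilon\sum D_i|\operatorname{Re}(e^{-\mathrm i\varphi}h_i)|$. By Lemmas 2 and 3, this set contains the disc about $0$ of radius $\varepsilon(2S/\pi-O(1))$. Lemma 1(b) gives

$$
\limsup_{n\to\infty}\ \varepsilon^*(n,\sigma)\sqrt{2\ln n}\le\pi\sqrt{\gamma\operatorname{artanh}x}.
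$$

The infimum of the right side over $x$ is $\pi\sqrt{\kappa(\sigma)}$. $\square$

**Remark 2.** For $x=1/3$ we have $b=2$, and the layers may instead be joined as a binary tree with the same totals $c_j$. Since $\sqrt{3\operatorname{artanh}(1/3)}<1.02$, radial networks of maximum degree three come asymptotically within 2% of the worst case when $\sigma\le1/3$.

### 6.2 Lightly damped networks

*Proof of Theorem 2(b):* Let $\sigma_\beta=\sigma$. By Lemma A.2 there are $t>0$, $\mu>0$ and $\lambda=\beta t+\mathrm i\phi$ such that

$$
\frac{\cosh\lambda}{\cosh t}=1+\mathrm i\mu-\frac\sigma2\mu^2 .
$$

Choose $b=e^{2t}$, $M_j=\sigma\mu/2$ and $c_j=b^je^t/(2\mu\cosh t)$. Then $L_{ii}\le1/\mu$, so the system is $\sigma$-damped. Put

$$
v_j=e^{-tj}y_j,\qquad y_j=e^{-\lambda j}+Ke^{-\lambda(2\ell-j)},\qquad K=\frac{e^t-e^{-\lambda}}{e^\lambda-e^t}.
$$

If $n_j$ is replaced by $b^j$, then for $0<j<\ell$ the residual $E_j$ becomes

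$$
\frac{e^{tj}}{2\mu\cosh t}\big(2y_j\cosh\lambda-y_{j+1}-y_{j-1}\big)=0 .
$$

The same holds for $j=\ell$, because the choice of $K$ makes $v_{\ell+1}=v_\ell$. The rounding of $n_j$ contributes $O(\sum_j|v_j|)=O(1)$ in total, and $E_0=O(1)$.

Since $1+K=2\sinh\lambda/(e^\lambda-e^t)\ne0$, (20) gives, with positive constants depending on $\sigma$,

$$
S\ge c\,b^\ell|v_\ell|=c\,|1+K|\,b^{\ell(1-\beta)/2}\ge c'\,n^{\alpha(\sigma)} .
$$

Each number $\delta_i+\mathrm i(\sigma\mu/2)\delta_i'$ ranges over a rectangle that contains the disc about $0$ of radius $\varepsilon\min(1,\sigma\mu/2)$. Hence the values of $e(\mathrm i)$ cover the disc of radius $\varepsilon\min(1,\sigma\mu/2)\,S$. Lemma 1(b) gives $\varepsilon^*=O(n^{-\alpha(\sigma)})$, and part (a) gives the matching exponent. $\square$

## 7 Conclusion

On lossless single-area networks with equal droops, the accuracy that guarantees local stability of PIAC is governed by the local damping of the machines. The tolerance has order $(\ln n)^{-1/2}$, with an explicit constant, above damping ratio $1/\sqrt2$. It is a power of $n$, with an explicit exponent, below that ratio. These are worst-case laws, and a particular grid may tolerate much more.

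Two cases remain open. At $\sigma=1$, monotonicity in $\sigma$ shows only that the tolerance is both $n^{-o(1)}$ and $o((\ln n)^{-1/2})$. The transient bound is not proved for $1/2<\sigma<1$. Actuator dynamics, line losses and the multi-area form of PIAC are outside this analysis.

## Appendix A. Two log-convex functions

**Lemma A.1.** *For $1/3\le\sigma<1$, the function $H(\xi)=\cos\xi+\sin\xi\tan\xi/(2\sigma)$ satisfies $H\ge1$ on $[0,\pi/2)$, and $\ln H$ is convex there.*

*Proof:* We have $H\ge\frac12(\cos\xi+1/\cos\xi)\ge1$. With $T=\tan\xi$,

$$
(\ln H)'=T+\frac{2(1-2\sigma)T}{2\sigma+T^2}.
$$

The derivative of the right side in $T$ is $1+2(1-2\sigma)f$, where

$$
f=\frac{2\sigma-T^2}{(2\sigma+T^2)^2}\in\Big[-\frac1{16\sigma},\frac1{2\sigma}\Big].
$$

This derivative is at least $(1-\sigma)/\sigma$ if $\sigma\ge1/2$, and at least $7/8$ if $1/3\le\sigma\le1/2$. $\square$

For $0<\beta<1$ define

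$$
\mathcal W_\beta=\Big\{\frac{\cosh(\beta t+\mathrm i\phi)}{\cosh t}:\ t,\phi\in\mathbb R\Big\},\qquad H_\beta(\xi)=\sup_{q\in\mathcal W_\beta}\operatorname{Re}(e^{-\mathrm i\xi}q).
$$

**Lemma A.2.**

*(a) The map $\beta\mapsto\sigma_\beta$ is a continuous decreasing bijection from $(0,1)$ onto $(1,\infty)$.*

*(b) Every $q\in\mathcal W_\beta$ satisfies $\operatorname{Re}q\le1-\frac12\sigma_\beta(\operatorname{Im}q)^2$. Equality holds at some point with $t>0$ and $\operatorname{Im}q>0$. Moreover $H_\beta(\xi)\le\cos\xi+\sin\xi\tan\xi/(2\sigma_\beta)$ on $[0,\pi/2)$.*

*(c) Let $\xi_*=\arccos\beta$. Then $0<H_\beta(\pi/2)\le H_\beta\le1$ and $H_\beta(\xi_*)=\cos\xi_*$. The function $\ln H_\beta$ is convex on $[\xi_*,\pi/2]$.*

*Proof:* (a) The quotient in (5) exceeds one and decreases strictly in $\beta$. It tends to infinity as $t\to0$ and as $t\to\infty$, locally uniformly in $\beta$. So its minimum is attained, and is continuous and strictly decreasing in $\beta$.

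The inequality $\sinh\beta t\le\beta\sinh t$ gives $\sigma_\beta\ge\beta^{-2}$. As $\beta\to1$ the quotient tends to $\coth^2t$ for each $t$, so $\sigma_\beta\to1$.

(b) For $A>B>0$,

$$
\min_{0<\phi<\pi}\frac{A-B\cos\phi}{\sin^2\phi}=\frac{A+\sqrt{A^2-B^2}}2 .
$$

Taking $A=\cosh t$ and $B=\cosh\beta t$ shows that $\sigma_\beta$ is the minimum of $2(1-\operatorname{Re}q)/(\operatorname{Im}q)^2$ over the nonreal points of $\mathcal W_\beta$. Real points satisfy $q\le1$. Maximizing $\operatorname{Re}(e^{-\mathrm i\xi}q)$ over the parabolic region gives the bound on $H_\beta$.

(c) Put $c=\cos^2\xi$. Maximizing over $\phi$ gives

$$
H_\beta(\xi)^2=g(c):=\max_{t\ge0}\frac{\sinh^2\beta t+c}{\cosh^2t}.
$$

The stated bounds and the value $g(\beta^2)=\beta^2$ follow, using $\sinh\beta t\le\beta\sinh t$.

The function $g$ is convex. At almost every $c$ it is differentiable, with $g'(c)=1/\cosh^2t$ at the maximizer $t$. On this set of points, $t$ is therefore nondecreasing in $\xi$.

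For $0<c<\beta^2$ the maximizer is positive, since the quotient is $c+(\beta^2-c)t^2+O(t^4)$ near zero. Stationarity gives

$$
K:=\sinh^2\beta t+c=\beta\sinh\beta t\,\cosh\beta t\,\coth t .
$$

Hence, almost everywhere on $(\xi_*,\pi/2)$,

$$
(\ln H_\beta)'=-\frac{\sqrt{c(1-c)}}{K}
=-\sqrt{\Big(1-\frac{\tanh\beta t\,\tanh t}{\beta}\Big)\Big(\frac{\tanh t}{\beta\tanh\beta t}-1\Big)} .
$$

The two factors equal $c/K$ and $(1-c)/K$, so they are positive. The first decreases in $t$. So does the second, because the logarithmic derivative of $\tanh t/\tanh\beta t$ is $2/\sinh2t-2\beta/\sinh2\beta t<0$. Thus the Lipschitz function $\ln H_\beta$ has a nondecreasing derivative almost everywhere, and it is convex. $\square$
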